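\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}[1][Proof]{\par\noindent #1.\quad}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Wasserstein Distance as the Value of a Smooth\\
Mean-Field Control Problem under Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask whether a Hilbert space of measures can replace the
Wasserstein space in mean-field control when the law of the state is
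ambiguous. For every $d\geq1$ and $p\in\{1,2\}$ we construct a zero-sum game
between a controller and an adversary who misreports the law. It has state
space $\R^{d+6}$, no noise, and $C^\infty$ data which depend on the true and
the reported law only through their means. Both players may react to the past.
When the initial population consists of two equal groups, with distributions
$m^+$ and $m^-$ on a fixed ball of $\R^d$, the value of the game is exactly the
optimal transport cost $W_p(m^+,m^-)^p$.

\medskip\noindent For $p=1$ and $d\geq2$ this value is therefore not Lipschitz
in any Hilbert norm given by a bounded kernel. For $p=1$ and $d\geq3$, sampling
$n$ agents from each group can change it by order $n^{-1/d}$. Without
ambiguity, the sampling error for the same class of data is $O(n^{-1/2})$ in
every dimension.

\medskip\noindent We also examine the Gaussian-weighted Fourier norm of Agram
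and \O ksendal. Consider a stochastic differential equation with
time-independent Lipschitz coefficients and additive square-integrable jumps,
either in dimension one or with bounded volatility. Its flow of laws is
Lipschitz in that norm, uniformly for small times, only if the equation is of
Ornstein--Uhlenbeck type.
\end{abstract}

\paragraph{MSC(2020):} 49N80, 91A23, 49Q22, 93E20, 46E22.

\paragraph{Keywords:} Mean-field control; model uncertainty; zero-sum
differential game; Hilbert space of measures; Wasserstein distance; curse of
dimensionality.

\section{Introduction}

A planner who steers a large population rarely knows its distribution exactly.
Agram and \O ksendal \cite{AO} model this by letting an adversary feed a random
measure $\mu(t)$ into the coefficients, in place of the law $M(t)$ of the
state. To analyse the resulting game they leave the Wasserstein space and work
in a Hilbert space of measures, defined by a Gaussian weight on the Fourier
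transform.

Such Hilbert norms have two attractions. Ordinary differential calculus is
available, and $n$ samples determine a law up to an error $n^{-1/2}$ in every
dimension. In the Wasserstein distance $W_1$ on $\R^d$, $d\geq3$, the typical
error is $n^{-1/d}$. A control problem benefits from this when its value is
regular in the Hilbert norm. The purpose of this paper is to decide whether
smooth data guarantee such regularity, for the norm of \cite{AO} or for any
other.

They do not, because \emph{the value can be the Wasserstein distance itself}.
In Theorem \ref{main} we construct, for $d\geq1$ and $p\in\{1,2\}$, one
noise-free game on $\R^{d+6}$ whose $C^\infty$ data see only the means of $M(t)$
and $\mu(t)$, and whose value is
\[
U=W_p(m^+,m^-)^p
\]
for every initial population made of two equal groups with distributions
$m^\pm$ on a fixed ball of $\R^d$. For $p=1$, any norm in which this one value
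function is Lipschitz must therefore dominate $W_1$ on that ball. In Section 5
we deduce lower bounds for kernel norms, moment closures and finite
populations.

Two further results locate the obstruction. Theorem \ref{nominal} shows that it
is caused by the ambiguity. If $\mu=M$, then on laws of bounded support the
value of every problem in the same class is Lipschitz in a seminorm with
sampling error $O(n^{-1/2})$. Theorem \ref{rigid} shows that the particular
norm of \cite{AO} is already too weak for uncontrolled equations. Among
autonomous Lipschitz equations with additive jumps, in dimension one or with
bounded volatility, only Ornstein--Uhlenbeck equations have a Lipschitz flow of
laws in it.

Our game differs from that of \cite{AO} in three respects. The state is
multidimensional. The players use strategies, as in Cosso and Pham \cite{CP},
and not open-loop controls. The adversary is limited by an ambiguity radius,
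and pays a quadratic penalty only during part of the time. The exact formula is
for zero noise. With small additive noise it holds approximately, which for
$d\geq3$ forces Lipschitz constants in kernel norms to blow up as the noise
vanishes.

\medskip
Hilbert norms with polynomial Fourier weights are now a main tool for
Hamilton--Jacobi equations on spaces of measures. We refer to Soner and Yan
\cite{SY}, Bayraktar \textit{et al} \cite{BEZ} and, for non-convex
Hamiltonians, Daudin \textit{et al} \cite{DJS}. For smooth control problems
with non-degenerate constant noise, Daudin, Delarue and Jackson \cite{DDJ}
prove that the value is Lipschitz in such a norm, and obtain the particle rate
$n^{-1/2}$. For data that are only Wasserstein-regular the rates depend on the
dimension; see \cite{DDJ}, Cecchin \textit{et al} \cite{CDJM} and Munoz
\cite{Mu}. The closest negative result that we know is the observation in
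\cite{CDJM} that, with degenerate noise, smooth data need not give a value that
is Lipschitz in a high-order negative Sobolev norm. Their example has the form
$\int f\,dm$, so it is still Lipschitz in another Hilbert norm. Other models of
uncertainty in mean-field control are studied in \cite{DL} and \cite{LNP}.

For the Gaussian norm, the positive result for Ornstein--Uhlenbeck diffusions
is due, in dual form, to Philipp \textit{et al} \cite{Ph}. Ikeda \textit{et al}
\cite{IIS} prove the analogous rigidity for deterministic maps.

Our construction borrows several ideas: the dynamic form of optimal transport
\cite{BB}, randomly shifted dyadic grids \cite{Ch,IT}, hash trees \cite{Me},
universal hashing \cite{CW}, and the order of commitment and challenge used in
interactive proofs \cite{LFKN}. The contribution here is to combine them into
an exact test of the equality of two laws, and to carry out that test by smooth
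dynamics which interact only through the mean.

\section{Hilbert spaces of measures}

\begin{definition}[Kernel norms]
A kernel norm on $\R^D$ is a seminorm on finite signed measures of the form
\[
\|\eta\|_k^2=\iint k(x,x')\,\eta(dx)\,\eta(dx'),
\]
where $k$ is bounded, Borel, symmetric and positive semidefinite.
\end{definition}

\begin{example}
Write $\hat\eta(y)=\int e^{iy\cdot x}\eta(dx)$.
\begin{enumerate}
\item The norm of \cite{AO}, written on $\R^D$, is
\[
\|\eta\|_\M^2=\int|\hat\eta(y)|^2e^{-|y|^2}dy .
\]
Its kernel is $\pi^{D/2}e^{-|x-x'|^2/4}$.
\item The weight $(1+|y|^2)^{-s}$ gives the Sobolev norm $H^{-s}$. It is a
kernel norm when $s>D/2$.
\item For bounded Borel $f$, the seminorm $|\int f\,d\eta|$ has kernel
$f(x)f(x')$.
\end{enumerate}
\end{example}

Throughout, $m_n$ denotes the empirical measure of $n$ independent samples
$\xi_i$ from $m$. The terms $\delta_{\xi_i}-m$ are independent and centred, so
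\begin{equation}\label{sampling}
\E\|m_n-m\|_k^2\leq n^{-1}\sup k .
\end{equation}

\subsection{The flow of laws in the Gaussian norm}

Let $B$ be a Brownian motion and $\tilde N$ an independent compensated Poisson
random measure, whose L\'evy measure satisfies
$\int|\zeta|^2\nu(d\zeta)<\infty$. Consider on $\R^D$ the equation
\[
dX(t)=b(X(t))dt+\sigma(X(t))dB(t)+\int\zeta\,\tilde N(dt,d\zeta),
\]
with $b,\sigma$ globally Lipschitz, and put $a=\sigma\sigma^\top$. Let $mP_t$
be the law of $X(t)$ when $X(0)$ has law $m$.

\begin{theorem}[Rigidity of the Gaussian norm]\label{rigid}
Suppose that $D=1$ or that $\sigma$ is bounded. Then the following are
equivalent.
\begin{description}
\item[(i)] There are $C_0,t_0>0$ such that
$\|mP_t-m'P_t\|_\M\leq C_0\|m-m'\|_\M$ for all probability measures $m,m'$ and
all $t\leq t_0$.
\item[(ii)] The matrix $a$ is constant, $b(x)=Ax+b(0)$ for a matrix $A$, and
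$A+A^\top\leq a$.
\end{description}
\end{theorem}

\begin{proof}
By scaling and by taking real and imaginary parts, (i) is equivalent to
\begin{equation}\label{bounded}
\|\eta P_t\|_\M\leq C_0\|\eta\|_\M,\qquad t\leq t_0,
\end{equation}
for all finite complex measures $\eta$ of total mass zero.

\emph{Step 1: (i) implies that $a$ and $b$ are polynomials.} Fix a unit vector
$\theta$ and $\delta>0$. Let $g$ be a Schwartz function with
$\hat g\in C_c^\infty(\{y\cdot\theta>2\delta\})$. Let
$h(x)=\int e^{iy\cdot x}\psi(y)dy$, where $\psi\in C_c^\infty(\{|y|<\delta\})$
has integral one. For $R\geq1$ put
\[
\eta_R(dx)=e^{-iR\theta\cdot x}g(x)dx,\qquad
f_R(x)=e^{iR\theta\cdot x}h(x),\qquad
\Phi_R(t)=\int f_R\,d(\eta_RP_t).
\]
Since $\hat\eta_R(y)=\hat g(y-R\theta)$, the measure $\eta_R$ has mass zero and
$\|\eta_R\|_\M\leq Ce^{-(R+2\delta)^2/2}$. By the Cauchy--Schwarz inequality,
$|\int f_R\,d\eta|\leq Ce^{(R+\delta)^2/2}\|\eta\|_\M$ for every $\eta$. Hence
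\eqref{bounded} gives
\begin{equation}\label{small}
|\Phi_R(t)|\leq Ce^{-\delta R},\qquad 0\leq t\leq t_0 .
\end{equation}

Let $\mathcal A$ be the generator. The function $\mathcal Af_R$ has Lipschitz
constant $O(R^3)$, and the solution started at $x$ satisfies
$\E|X(t)-x|\leq C(1+|x|)\sqrt t$. The It\^o formula and \eqref{small} therefore
yield
\[
\Big|\int\mathcal Af_R\,d\eta_R\Big|\leq Ct^{-1}e^{-\delta R}+CR^3\sqrt t .
\]
Taking $t=R^{-8}$, we see that the left side tends to zero as $R\to\infty$. The
jump part of $\mathcal A$ is a Fourier multiplier, and it contributes nothing
because $\psi\hat g=0$. Thus
\[
\int\mathcal Af_R\,d\eta_R=-\frac{R^2}2\int\theta^\top a\theta\,hg\,dx
+iR\int(\theta\cdot b\,h+\theta^\top a\nabla h)g\,dx+\text{const},
\]
and all coefficients of this polynomial in $R$ vanish. Replace $h(x)$ by
$h(\varepsilon x)$ and let $\varepsilon\to0$. We obtain
\[
\theta^\top\Big(\int ag\,dx\Big)\theta=0,\qquad \theta\cdot\int bg\,dx=0 .
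\]
If $\hat g$ is supported in a closed ball which misses the origin, these
identities hold for an open cone of vectors $\theta$. Then $\int ag\,dx=0$ and
$\int bg\,dx=0$. So the Fourier transforms of the tempered distributions $a$
and $b$ are supported at the origin, and $a,b$ are polynomials.

\emph{Step 2: (i) implies that $b$ is affine and $a$ is constant.} A Lipschitz
polynomial is affine and a bounded one is constant. It remains to treat $a$
when $D=1$. For the solution started at $x$, the variable $R(X(R^{-2})-x)$
converges in law to a centred Gaussian with variance $a(x)$. The jumps
disappear in this limit, because their L\'evy exponent is $o(y^2)$ at infinity.
Hence $\Phi_R(R^{-2})\to\int e^{-a/2}hg\,dx$, and this integral is zero by
\eqref{small}. As in Step 1, $e^{-a/2}$ is a polynomial. It is bounded, hence
constant.

\emph{Step 3: the linear case.} Let $a$ be constant and $b(x)=Ax+b(0)$. Then
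\[
|\widehat{\eta P_t}(y)|^2=|\hat\eta(e^{tA^\top}y)|^2e^{-y^\top Q_ty-\varrho_t(y)},
\qquad Q_t=\int_0^te^{sA}ae^{sA^\top}ds,
\]
where $\varrho_t(y)=2\int_0^t\!\int(1-\cos(y\cdot e^{sA}\zeta))\nu(d\zeta)ds$ is
nonnegative and $o(|y|^2)$ at infinity. The transform $\hat\eta$ can be any
function in $C_c^\infty(\R^D\setminus\{0\})$. By a change of variables,
\eqref{bounded} is therefore equivalent to
\[
e^{-y^\top S_ty-\varrho_t(y)}\leq C_0^2e^{t\operatorname{tr}A}
\quad\text{for all $y$ and all $t\leq t_0$},
\]
where
\[
S_t=I+Q_t-e^{tA}e^{tA^\top}=\int_0^te^{sA}(a-A-A^\top)e^{sA^\top}ds .
\]
Such a bound holds if and only if $S_t\geq0$ for all $t\leq t_0$. This is true
if $a-A-A^\top\geq0$, and the converse follows by letting $t\to0$ in $S_t/t$.
\end{proof}

\begin{example}
Property (i) fails for geometric Brownian motion with nonzero volatility, and
for $dX=\sin X\,dt+dB$. The hypothesis of the theorem cannot simply be dropped.
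Indeed, rotating the plane by the angle $B(t)$ defines a linear equation with
nonconstant $a$, and (i) holds for it because the norm is invariant under
rotations.
\end{example}

One may hope to cure this by choosing another kernel. The remaining sections
show that under model uncertainty, in high dimension, this is not possible in
general.

\section{Preliminaries}

\subsection{Some facts from optimal transport}

We write $W_p(m,m')^p$ for the minimum of $\E|\xi-\xi'|^p$ over all couplings
of $m$ and $m'$. We use the following facts.

\begin{itemize}
\item For compactly supported laws, $W_1(m,m')$ is the maximum of
$\int f\,d(m-m')$ over all $1$-Lipschitz $f:\R^d\to\R$. Two couplings with a
common marginal can be glued along it. See \cite{Vi}.
\item If $m$ is uniform on a cube of $\R^d$, then by \cite{Du} and \cite{AKT},
as $n\to\infty$,
\begin{equation}\label{matching}
\E W_1(m_n,m)\asymp n^{-1/d}\quad(d\geq3),\qquad
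\E W_1(m_n,m)\asymp\sqrt{\frac{\log n}n}\quad(d=2).
\end{equation}
\end{itemize}

\subsection{Fingerprints}

\begin{lemma}[Carter and Wegman \cite{CW}]\label{hash}
Let $\mathcal R$ be a finite set and $q$ an integer with
$2\leq q\leq|\mathcal R|$. There are a set $\Theta$ of at most
$4|\mathcal R|^2$ keys and a map $H:\Theta\times\mathcal R\to\Z/q\Z$ such that,
for $P\neq P'$, the equality $H(\theta,P)=H(\theta,P')$ holds for at most a
fraction $1/q$ of the keys.
\end{lemma}

\begin{proof}
Choose a prime $Q$ between $|\mathcal R|$ and $2|\mathcal R|$, and regard
$\mathcal R$ as a subset of $\{0,\dots,Q-1\}$. A key is a pair
$(\theta',\theta'')$ of residues modulo $Q$ with $\theta'\neq0$. Put
$H(\theta,P)=((\theta'P+\theta'')\bmod Q)\bmod q$. For $P\neq P'$ and a uniform
key, the two residues modulo $Q$ form a uniform pair of distinct residues.
Given the first, at most $\lceil Q/q\rceil-1\leq(Q-1)/q$ values of the second
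agree with it modulo $q$.
\end{proof}

We call $H(\theta,P)$ the \emph{fingerprint} of $P$.

\section{The control problem under model uncertainty}

Let $\xi$ have law $m$ on $\R^D$, with finite first moment. Let $\vartheta$ be
uniform on $[0,1]$, and let $Z$ be a centred square-integrable L\'evy process,
possibly zero. We take these independent, on their canonical space
$(\Omega,\PP)$, with the filtration
$\mathcal F_t=\sigma(\xi,\vartheta,Z(s):s\leq t)$. A point of $\Omega$ is
thought of as an agent.

A bar denotes the mean of a measure. Fix an ambiguity radius $\rho>0$. The
adversary reports an adapted random probability measure $\mu(t)$ with
$W_1(\mu(t),M(t))\leq\rho$, where $M(t)$ is the law of the state. Our data will
depend only on $\bar M(t)$ and $\bar\mu(t)$, or equivalently on $\bar M(t)$ and
\[
w(t)=\rho^{-1}\big(\bar\mu(t)-\bar M(t)\big).
\]
We have $|w(t)|\leq1$, and every such value is produced by a translate of
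$M(t)$. We therefore take as the adversary's controls all progressively
measurable processes $w$ in the closed unit ball of $\R^D$. The controller's
controls are the progressively measurable processes $u$ in $[-1,1]$. Controls
that agree almost everywhere are identified. The state and the performance are
\begin{align}
dX(t)&=b(t,X(t),\bar M(t),w(t),u(t))\,dt+dZ(t),\qquad X(0)=\xi,\label{state}\\
J(w,u)&=\E\int_0^T\ell(t,X(t),\bar M(t),w(t),u(t))\,dt.\label{perf}
\end{align}
The controller maximises $J$ and the adversary minimises it. We call the
problem \emph{smooth} if the deterministic functions $b$ and $\ell$ are
$C^\infty$ in all variables, bounded, and have bounded derivatives of every
order.

\begin{definition}[Strategies and values]\label{strat}
A strategy of the controller is a map $w\mapsto\alpha[w]$ between controls, for
which there is a finite grid $0=t_0<\dots<t_k=T$ such that $\alpha[w]$ on
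$[0,t_{i+1}]$ depends only on the restriction of the process $w$ to $[0,t_i]$.
Strategies $u\mapsto\beta[u]$ of the adversary are defined in the same way. Put
\[
\underline U(m)=\sup_\alpha\inf_wJ(w,\alpha[w]),\qquad
\overline U(m)=\inf_\beta\sup_uJ(\beta[u],u).
\]
When they agree, we call this number the value $U(m)$.
\end{definition}

As in \cite{CP}, a player observes the past of the whole population. Given
$\alpha$ and $\beta$, induction over the grid produces controls with
$u=\alpha[w]$ and $w=\beta[u]$. Hence $\underline U\leq\overline U$. This
induction also works if one of the two maps is only nonanticipative. So both
Elliott--Kalton values lie between $\underline U$ and $\overline U$.

The Wasserstein distance always controls the value, by the usual coupling
argument.

\begin{lemma}\label{lip}
For a smooth problem, $\underline U$ and $\overline U$ are Lipschitz in $W_1$.
\end{lemma}

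\begin{proof}
Let $(\xi,\xi')$ be an optimal coupling of $m$ and $m'$, and let $\vartheta_0$
be an independent uniform variable. Code $(\xi,\xi',\vartheta_0)$ injectively
by one real variable. Its conditional law given $\xi$ has no atoms. Applying
its conditional distribution function shows that
$\sigma(\xi,\xi',\vartheta_0)$ is generated, up to null sets, by $\xi$ and an
independent uniform variable. The same holds for $\xi'$. The two games can thus
be played with the same controls and strategies. By Gronwall's inequality their
performances differ by at most $C\E|\xi-\xi'|$.
\end{proof}

\begin{problem}
The data of a smooth problem see only the mean of the law. Must its value be
Lipschitz in a norm weaker than $W_1$, or at least in some kernel norm?
\end{problem}

\subsection{The problem without ambiguity}

When $\mu=M$, that is $w=0$, the value is $U_0(m)=\sup_uJ(0,u)$. In this case a
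much weaker seminorm suffices.

\begin{theorem}\label{nominal}
Fix a smooth problem and a closed ball of $\R^D$. There are a bounded family
$\mathcal H$ of continuous functions on the ball and a constant $C$ such that,
with $\|\eta\|_{\mathcal H}=\sup_{f\in\mathcal H}|\int f\,d\eta|$,
\[
|U_0(m)-U_0(m')|\leq\|m-m'\|_{\mathcal H},\qquad
\E\|m_n-m\|_{\mathcal H}\leq Cn^{-1/2}
\]
for all laws $m,m'$ on the ball and all $n$.
\end{theorem}

The proof is a Lagrangian relaxation, and is given in the Appendix.

\subsection{The zero-sum game}

Let $K=\{x\in\R^d:|x|\leq\frac12\}$ and $D=d+6$. We write the state as
\[
X=(x,\kappa,v,s,z,r_0,r_1)\in\R^d\times\R^6 .
\]
Let $\delta_\pm$ be the point mass at $(\pm1,0,0,0,0,0)$. For laws $m^\pm$ on
$K$ put
\[
[m^+,m^-]=\tfrac12\,m^+\otimes\delta_++\tfrac12\,m^-\otimes\delta_- .
\]
Thus $x$ is the position of an agent and $\kappa=\pm1$ is its group.

\begin{theorem}[The transport cost is a value]\label{main}
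For every $d\geq1$ and $p\in\{1,2\}$ there is a smooth problem on $\R^{d+6}$,
with $Z=0$ and $T=5$, such that for all probability measures $m^+,m^-$ on $K$,
\[
\underline U([m^+,m^-])=\overline U([m^+,m^-])=W_p(m^+,m^-)^p .
\]
\end{theorem}

Here is the idea. First the adversary may move the group $\kappa=1$, paying the
transport cost. The rest of the game must force it to bring this group exactly
to the distribution $m^-$. If it reaches another distribution $\tilde m^+$, the
controller should earn a multiple of $\int f\,d(\tilde m^+-m^-)$, by letting
each agent announce the value of a Lipschitz function $f$ at its position.

The difficulty is to check, from means alone, that the announcements depend on
the position and not on the group. The controller stores $f$ in records
attached to the dyadic cubes. The record of a cube contains the fingerprints of
the records of its children. Each agent shows the records of the cubes that
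contain it, from small cubes to large ones, and all agents must end with the
same record. Each key is chosen after the records to which it applies have been
shown, so a disagreement is likely to survive until the end. A record of level
$j$ has only polynomially many possible values, while the stake at that level
is $2^{-j}$. This is why the data can be smooth.

We construct the data and then prove the two bounds, in Lemmas \ref{lower} and
\ref{upper}.

\subsubsection*{Construction of the data}

Put $E=\{0,1\}^d$, $\one=(1,\dots,1)\in\R^d$, and, for $j\geq1$,
\[
c_*=34d,\qquad\Lambda=64dc_*,\qquad q_j=8j^2,\qquad\lambda_j=e^{-\sqrt j}.
\]
A \emph{record} of level $j$ is a pair $P=(c,h)$, where $c$ is an integer with
$|c|\leq c_*$ and $h:E\to\Z/q_j\Z$. Let $\mathcal R_j$ be the set of these
records. A \emph{message} of level $j$ is an element $(e,P)$ of
$\mathcal S_j=E\times\mathcal R_j$. Lemma \ref{hash} provides maps
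\[
H_j:\Theta_j\times\mathcal R_{j+1}\to\Z/q_j\Z .
\]
A message $(e,(c,h))$ of level $j$, a message $(e',P')$ of level $j+1$ and a key
$\theta\in\Theta_j$ form a \emph{legal triple} if
\begin{equation}\label{legal}
h(e)=H_j(\theta,P').
\end{equation}

Number the messages of level $j$ by $0,\dots,|\mathcal S_j|-1$. Identify the
keys with the residues modulo $|\Theta_j|$, so that every integer represents a
key. Put
\[
\delta_j=\lambda_j/\max(|\mathcal S_j|,|\Theta_j|).
\]
Both cardinalities grow polynomially in $j$, so
\begin{equation}\label{scale}
\delta_j^{-1}\leq Cj^Ce^{\sqrt j},\qquad C=C(d).
\end{equation}
A real number $r$ \emph{displays} the message $i\in\mathcal S_j$ if
$|r/\delta_j-i|<\frac14$.

Fix a smooth $\phi:\R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on
$[-\frac12,\frac12]$. Writing $e(i)$ and $c(i)$ for the entries of the message
$i$, define
\begin{align*}
G_j(r)&=\sum_{i\in\mathcal S_j}\phi\big(2(r/\delta_j-i)\big)\,\big(16e(i),c(i)\big),\\
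\Psi_j(r,r',z)&=\phi\Big(\sum_{(i,i',\theta)}
\phi\big(4(r/\delta_j-i)\big)\,\phi\big(4(r'/\delta_{j+1}-i')\big)\,
\phi(z/\delta_j-\theta)\Big).
\end{align*}
The second sum runs over the legal triples in
$\mathcal S_j\times\mathcal S_{j+1}\times\Z$. At any point at most two of its
terms are nonzero. The definitions give the following properties.

\begin{description}
\item[(a)] $G_j$ takes values in $[0,16]^d\times[-c_*,c_*]$. It equals
$(16e,c)$ when $r$ displays $(e,(c,h))$.
\item[(b)] $\Psi_j(i\delta_j,i'\delta_{j+1},z)=0$ if $(i,i',\theta)$ is legal
and $|z/\delta_j-\theta|\leq\frac12$.
\item[(c)] For an integer $\theta$, we have $\Psi_j(r,r',\theta\delta_j)=1$
unless $r$ and $r'$ display messages of levels $j$ and $j+1$ which form a legal
triple with $\theta$.
\end{description}

Fix a smooth $\chi\geq0$, supported in $(0,1)$, with integral one. Level $j$ is
played during
\[
I_j=\Big[3+\frac1{j+1},\,3+\frac1j\Big],
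\]
so that level $j+1$ comes just before level $j$. Divide $I_j$ into consecutive
thirds $I_j^1,I_j^2,I_j^3$. Let $\chi_j^1,\chi_j^2,\chi_j^3$ be the rescaled
copies of $\chi$ on them, each with integral one.

Write $r_{[j]}$ for $r_0$ or $r_1$ according to the parity of $j$. The
components of $w$ are denoted by $w_x,w_v,\dots$, and those of $\bar M(t)$ by
$\bar s,\bar z,\dots$. The data are given by the following table. A coordinate
that is not listed does not move.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|l|l}
\text{time}&\text{dynamics}&\ell\\\hline
{[0,1]}&\dot x=\chi(t)\frac{1+\kappa}2|w|^{4-2p}w_x&2\chi(t)|w|^2\\
{[1,2]}&\dot v=2\chi(t-1)u&0\\
{[2,3]}&\dot s=\chi(t-2)w_s&4\chi(t-2)\kappa v\\
I_j^1&\dot z=\lambda_j\chi_j^1(t)w_z&0\\
I_j^2&\dot r_{[j]}=\lambda_j\chi_j^2(t)u&0\\
I_j^3&(\dot x,\dot v)=-2^{-j}\chi_j^3(t)G_j(r_{[j]})
&-\Lambda2^{-j}\chi_j^3(t)\Psi_j(r_{[j]},r_{[j+1]},\bar z)
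\end{array}
\]
On $[4,5]$ nothing moves, and
\[
\ell=\Lambda\chi(t-4)\Big\{w_x\cdot\big(x+(4+2\bar s)\one\big)+w_vv
-\delta_1^{-2}(r_1-\bar r_1)^2\Big\}.
\]

These data are $C^\infty$. Indeed, by \eqref{scale} the $C^k$ norm of the terms
of level $j$ is at most
\[
C_kj^{C_k}\big(e^{-\sqrt j}+2^{-j}e^{k\sqrt{j+1}}\big),
\]
which is summable in $j$ for each $k$. All trajectories issued from a law
$[m^+,m^-]$ stay in one fixed ball. We multiply the data by a smooth cutoff in
$(X,\bar M)$ that equals one when both lie in that ball. This gives a smooth
problem and leaves those trajectories and their performances unchanged.

We now rewrite the performance. For a given pair of controls put
\[
\tilde x=x(1),\qquad V=v(2),\qquad\tau=4+2\bar s(3),\qquad y=\tilde x+\tau\one .
\]
Then $|\tilde x-x(0)|\leq1$ and $|V|\leq2$. The shift $\tau\in[2,6]$ is the
same for all agents, and $y\in[0,8)^d$. Let $\mathsf r_j$ and $\mathsf z_j$ be
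the values of $r_{[j]}$ and $\bar z$ during $I_j^3$. During that interval
$r_{[j+1]}$ still equals $\mathsf r_{j+1}$. Define the \emph{error} and the
\emph{penalty} of an agent by
\begin{align}
\mathcal E&=(y,V)-\sum_{j\geq1}2^{-j}G_j(\mathsf r_j),\label{error}\\
\Pi&=\sum_{j\geq1}2^{-j}\Psi_j(\mathsf r_j,\mathsf r_{j+1},\mathsf z_j)
+|\mathcal E|+\delta_1^{-2}(\mathsf r_1-\E\mathsf r_1)^2.\label{penalty}
\end{align}
Since $\mathcal E=(x(4)+\tau\one,v(4))$ and $|w|\leq1$, we get
\begin{equation}\label{J}
J(w,u)\geq2\E\int_0^1\chi|w|^2dt+4\E[\kappa V]-\Lambda\E[\Pi].
\end{equation}
Equality holds if $(w_x,w_v)=-\mathcal E/|\mathcal E|$ on $[4,5]$ whenever
$\mathcal E\neq0$.

Finally, agents with $\kappa=-1$ do not move during $[0,1]$, while those with
$\kappa=1$ satisfy
\begin{equation}\label{move}
|\tilde x-x(0)|^p\leq\int_0^1\chi|w|^2dt .
\end{equation}
For $p=2$ this is Jensen's inequality, and for $p=1$ it follows from
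$|w|^3\leq|w|^2$. Any displacement $\zeta$ with $|\zeta|\leq1$ can be produced
with equality, using only the component $w_x$. For $p=2$ take $w_x=\zeta$. For
$p=1$ take $w_x=\zeta/|\zeta|$ as long as $\int_0^t\chi<|\zeta|$, and zero
afterwards.

\subsubsection*{The strategy of the controller}

\begin{lemma}\label{lower}
We have $\underline U([m^+,m^-])\geq W_p(m^+,m^-)^p$.
\end{lemma}

\begin{proof}
Fix an integer $L\geq2$. The controller uses $u=0$ except where stated.

At time $1$ she knows the conditional law $\tilde m^+$ of $\tilde x$ given
$\kappa=1$. She chooses a $1$-Lipschitz $f$ with
$\int f\,d(\tilde m^+-m^-)=W_1(\tilde m^+,m^-)$. Both laws live in
$\{|x|\leq\frac32\}$, so after subtracting $f(0)$ and truncating we may assume
$|f|\leq2$. On $[1,2]$ she uses $u=f(\tilde x)/2$. Then $V=f(\tilde x)$ and
\[
4\E[\kappa V]=2W_1(\tilde m^+,m^-).
\]
For $x,x'\in K$ and $|\tilde x-x|\leq1$ we have
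$|x-x'|^p\leq|x-\tilde x|^p+2|\tilde x-x'|$. Gluing the couplings and using
\eqref{move}, we find that the first two terms on the right of \eqref{J} add up
to at least $W_p(m^+,m^-)^p$. It remains to make $\Pi$ small.

At time $3$ she knows $\tau$. For a word $a=(e_1,\dots,e_{j-1})\in E^{j-1}$,
$j\geq1$, put
\[
y_a=16\sum_{i<j}2^{-i}e_i,\qquad
F(a)=2^{-j}\big\lfloor2^jf(y_a-\tau\one)\big\rfloor,\qquad
c(a)=2^j\big(F(a)-F(a^-)\big).
\]
Here $a^-$ is $a$ without its last letter, and $F(a^-)$ is read as $0$ for the
empty word. The number $c(a)$ is an integer. It satisfies $|c(a)|\leq4$ if
$j=1$, and $|c(a)|\leq32\sqrt d+2\leq c_*$ if $j\geq2$.

She attaches a record $P(a)\in\mathcal R_j$ to each word $a\in E^{j-1}$, for
$j=L,L-1,\dots,1$ in turn. For $j=L$ she takes $P(a)=(c(a),0)$. For $j<L$ she
waits until the end of $I_j^1$, lets $\theta_j$ be an integer nearest to
$\mathsf z_j/\delta_j$, and takes
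\[
P(a)=\big(c(a),\ e\mapsto H_j(\theta_j,P(ae))\big).
\]

Each agent has a binary expansion $y=16\sum_j2^{-j}e_j$, and $e_1=0$ because
$y\in[0,8)^d$. During $I_j^2$, $j\leq L$, the controller moves the agent's
coordinate $r_{[j]}$ to $i\delta_j$, where $i$ is the message
\[
\big(e_j,\,P(e_1,\dots,e_{j-1})\big).
\]
The old and the new position both lie in $[0,\lambda_j]$, so a control that is
constant on $I_j^2$ does this. We have described a strategy in the sense of
Definition \ref{strat}.

We estimate the three terms of \eqref{penalty}. For $j<L$ relation
\eqref{legal} holds by construction, so $\Psi_j=0$ by (b). The first term is
thus at most $2^{1-L}$. By (a),
\[
\sum_{j\leq L}2^{-j}G_j(\mathsf r_j)
=\Big(16\sum_{j\leq L}2^{-j}e_j,\ F(e_1,\dots,e_{L-1})\Big).
\]
This is within $C2^{-L}$ of $(y,V)$, so $|\mathcal E|\leq C2^{-L}$. The last
term vanishes, because every agent has the same message of level $1$. Hence
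$J\geq W_p(m^+,m^-)^p-C2^{-L}$ for every $w$, with $C=C(d)$. Let $L\to\infty$.
\end{proof}

\subsubsection*{The strategy of the adversary}

\begin{lemma}\label{upper}
We have $\overline U([m^+,m^-])\leq W_p(m^+,m^-)^p$.
\end{lemma}

\begin{proof}
Fix an integer $L\geq2$.

\emph{Step 1: a game with finitely many moves.} Using $\vartheta$, choose an
$\mathcal F_0$-measurable destination for the agents with $\kappa=1$ which
realises an optimal coupling of $m^+$ and $m^-$. During $[0,1]$ the adversary
moves them there with equality in \eqref{move}, and uses $w=0$ for the other
agents. On $[4,5]$ it produces equality in \eqref{J}. In between it makes the
following choices, the same for all agents, and otherwise uses $w=0$.

\begin{itemize}
\item At time $2$ it chooses
$\tau\in\{2+l\,2^{-L}/d:\ l=0,\dots,4d2^L-1\}$, and moves $s$ to $(\tau-4)/2$.
\item At the start of $I_j$, $j\leq L$, it chooses
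$\theta_j\in\{0,\dots,|\Theta_j|-1\}$, and moves $z$ to $\theta_j\delta_j$. This
is possible because the old and the new position lie in $[0,\lambda_j]$.
\end{itemize}

Before, between and after these $L+1$ choices, the controller chooses the
corresponding pieces of the process $u$. This is a game with finitely many
alternating moves. By the rule for negating a finite string of quantifiers,
either the adversary has a strategy in it which ensures
\begin{equation}\label{goal}
J\leq W_p(m^+,m^-)^p+8c_*2^{-L},
\end{equation}
or the controller has a strategy which violates \eqref{goal} for every sequence
$(\tau,\theta_L,\dots,\theta_1)$. In the first case we have a strategy in the
sense of Definition \ref{strat}. To exclude the second, fix a strategy of the
controller in this game and draw $\tau,\theta_L,\dots,\theta_1$ independently
and uniformly. We show that \eqref{goal} holds on average. The lemma then
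follows by letting $L\to\infty$.

\emph{Step 2: pairs of agents.} The position $\tilde x$ has law $m^-$ in both
groups. Since $\Omega$ is a standard Borel space, disintegration over
$\tilde x$ gives a coupling $\Gamma$ of $\PP(\,\cdot\,|\,\kappa=1)$ and
$\PP(\,\cdot\,|\,\kappa=-1)$ under which the two agents have the same
$\tilde x$. We mark their quantities by $\pm$. Equality in \eqref{J} reads
\begin{equation}\label{pairs}
J-W_p(m^+,m^-)^p=\int\Big\{2(V^+-V^-)-\frac\Lambda2(\Pi^++\Pi^-)\Big\}d\Gamma .
\end{equation}

Fix a pair and put $\Delta=|V^+-V^-|\leq4$. This number is settled by time $2$,
so it does not depend on the adversary's draws. If $\Delta<4c_*2^{-L}$, the
integrand in \eqref{pairs} is at most $8c_*2^{-L}$. Otherwise let $k$ be the
integer with
\begin{equation}\label{level}
4c_*2^{-k}\leq\Delta<8c_*2^{-k}.
\end{equation}
Then $k\leq L$ and $2^k\geq c_*\geq34$. We shall prove that in this case the
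average of the integrand is at most zero.

\emph{Step 3: a favourable event.} Consider the following two conditions on the
draws.
\begin{description}
\item[(A)] Every coordinate of the common point $y$ is at distance at least
$2^{1-k}/d$ from $2^{4-k}\Z$.
\item[(B)] For every $j\leq L$, if $\mathsf r_{j+1}^+$ and $\mathsf r_{j+1}^-$
display messages of level $j+1$ with different records, then these records have
different fingerprints under $\theta_j$.
\end{description}
For one coordinate, (A) excludes an open interval of length $2^{2-k}/d$ in each
period of length $2^{4-k}$. Both lengths are multiples of the step $2^{-L}/d$
of $\tau$, and $\tau$ runs over a whole number of periods. So this coordinate
fails with probability at most $1/(4d)$, and (A) fails with probability at most
$\frac14$.

The numbers $\mathsf r_{j+1}^\pm$ are fixed before $\theta_j$ is drawn. By
Lemma \ref{hash}, (B) fails with probability at most $\sum_j1/(8j^2)<\frac14$.
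Hence both conditions hold with probability at least $\frac12$.

\emph{Step 4: under (A) and (B) we have $\Pi^++\Pi^-\geq2^{-k}/d$.} Suppose
not. Then $\Psi_j<1$ for both agents and all $j\leq k$. By (c), the numbers
$\mathsf r_j^\pm$ display messages $(e_j^\pm,P_j^\pm)$ for $j\leq k+1$. Writing
$P_j^\pm=(c_j^\pm,h_j^\pm)$, we also have
\begin{equation}\label{chain}
h_j^\pm(e_j^\pm)=H_j(\theta_j,P_{j+1}^\pm),\qquad j\leq k .
\end{equation}

The messages of level $1$ agree. Otherwise
$|\mathsf r_1^+-\mathsf r_1^-|\geq\delta_1/2$, and the last terms of
\eqref{penalty} would contribute at least $\frac18>2^{-k}$ to $\Pi^++\Pi^-$.

The digits agree up to level $k$. Indeed, by (a) the first $d$ components of
$\sum_j2^{-j}G_j(\mathsf r_j^\pm)$ form a point of the dyadic cube
\[
16\sum_{j\leq k}2^{-j}e_j^\pm+[0,2^{4-k}]^d .
\]
This point is at distance at most $|\mathcal E^\pm|<2^{-k}/d$ from $y$. By (A),
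the cube is the unique one of its size that contains $y$. So $e_j^+=e_j^-$ for
$j\leq k$.

The records agree up to level $k$. This is true at level $1$. If $P_j^+=P_j^-$
for some $j<k$, then \eqref{chain} shows that $P_{j+1}^+$ and $P_{j+1}^-$ have
the same fingerprint. By (B) they are equal.

In particular $c_j^+=c_j^-$ for $j\leq k$. By \eqref{error}, (a) and
\eqref{level}, the last components of $\mathcal E^+$ and $\mathcal E^-$ then
differ by at least
\[
\Delta-2c_*2^{-k}\geq2c_*2^{-k}.
\]
This contradicts $|\mathcal E^+|+|\mathcal E^-|<2^{-k}/d$.

\emph{Step 5: conclusion.} By Steps 3 and 4 and \eqref{level}, the average of
$\Pi^++\Pi^-$ is at least $2^{-k}/(2d)\geq\Delta/(16dc_*)$. Since
$\Lambda=64dc_*$, the average of the integrand in \eqref{pairs} is at most
zero. There are only finitely many draws, so averaging commutes with
integration against $\Gamma$. Hence \eqref{goal} holds on average.
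\end{proof}

Since $\underline U\leq\overline U$, the two lemmas prove Theorem \ref{main}.
Their proofs apply to any filtration on a standard Borel probability space, as
long as the initial state and an optimal destination in Step 1 are
$\mathcal F_0$-measurable. We use this in the next section.

\section{Applications to Hilbert norms and finite populations}

In this section $U$ is the value in Theorem \ref{main} with $p=1$, regarded as
a function on the laws $[m^+,m^-]$. Constants $c,C>0$ depend only on $d$.

\begin{corollary}[Norms and moment closures]\label{norms}\-
\begin{description}
\item[(i)] If $U$ is $1$-Lipschitz in a seminorm $\|\cdot\|$ on signed
measures, then
\[
W_1(m,m')\leq\tfrac12\|(m-m')\otimes\delta_+\|
\]
for all laws $m,m'$ on $K$.
\item[(ii)] Let $d\geq2$. If $U$ is H\"older continuous with exponent
$\gamma\in(0,1]$ in some kernel norm, then $\gamma\leq2/d$ and $\gamma<1$.
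\item[(iii)] For any bounded Borel functions $f_1,\dots,f_n$ on $\R^{d+6}$,
every function of the integrals of $f_1,\dots,f_n$ is at uniform distance at
least $cn^{-1/d}$ from $U$.
\end{description}
\end{corollary}

\begin{proof}
(i) Compare $U([m,m'])=W_1(m,m')$ with $U([m',m'])=0$.

(ii) Let $m$ be uniform on a cube inside $K$. Comparing $[m_n,m]$ with $[m,m]$
and using \eqref{sampling} gives $\E W_1(m_n,m)=O(n^{-\gamma/2})$. Now use
\eqref{matching}.

(iii) Choose $n+2$ points of $K$ at mutual distances at least $2cn^{-1/d}$. Some
nonzero signed measure on them annihilates the constants and the $n$ functions
$f_i(\,\cdot\,,1,0,\dots,0)$. Normalise its positive and negative parts to
probability measures $m$ and $m'$. Then $[m,m']$ and $[m',m']$ give the same $n$
integrals, while their values differ by $W_1(m,m')\geq2cn^{-1/d}$.
\end{proof}

Several dimensions are needed for (ii). On a bounded interval, $W_1$ is
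dominated by the kernel norm $H^{-1}$. By Lemma \ref{lip}, when $D=1$ all
values are therefore Lipschitz in that norm on laws supported in such an
interval. Corollary \ref{norms} gives a counterexample with $D=8$. We do not
know the smallest possible dimension.

Next we consider finite populations. The \emph{game with $2n$ agents} is
\eqref{state}--\eqref{perf} with $Z=0$, on a space of $2n$ equally likely
points, with all subsets in $\mathcal F_0$. Here $M(t)$ is the empirical
measure of the agents.

\begin{corollary}[Finite populations]
Let $d\geq3$ and let $m$ be uniform on a cube inside $K$. Sample $n$ agents for
each group independently from $m$, with empirical measures $m_n^\pm$. The game
with these $2n$ agents has the value $U([m_n^+,m_n^-])$, and
\[
\E\big|U([m_n^+,m_n^-])-U([m,m])\big|\asymp n^{-1/d}.
\]
For the same data without ambiguity,
\[
\E\big|U_0([m_n^+,m_n^-])-U_0([m,m])\big|\leq Cn^{-1/2}.
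\]
\end{corollary}

\begin{proof}
By Birkhoff's theorem, some optimal coupling of $m_n^+$ and $m_n^-$ is a
matching of the agents. So Lemmas \ref{lower} and \ref{upper} apply to the
finite game, whose value is therefore $W_1(m_n^+,m_n^-)$. By convexity and the
triangle inequality, its expectation lies between $\E W_1(m_n,m)$ and twice
that number. The first estimate now follows from \eqref{matching}. The second
follows by applying Theorem \ref{nominal} to each group.
\end{proof}

Finally, noise can restore regularity in a kernel norm only with a large
constant.

\begin{corollary}[Small noise]
Let $d\geq3$. Add to the same game a noise $Z$ with
$0<\varepsilon:=\sup_{t\leq5}\E|Z(t)|\leq c$. If $\underline U$ or
$\overline U$ has Lipschitz constant $L_\varepsilon$ in a kernel norm with
$k\leq1$, then
\[
L_\varepsilon\geq c\,\varepsilon^{1-d/2}.
\]
\end{corollary}

\begin{proof}
By Gronwall's inequality, the noise changes $J(w,u)$ by at most $C\varepsilon$,
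for all controls. Lemmas \ref{lower} and \ref{upper} hold for the noise-free
dynamics in the filtration that includes $Z$. So both values at $[m^+,m^-]$ are
within $C\varepsilon$ of $W_1(m^+,m^-)$. Comparing $[m_n,m]$ with $[m,m]$ as
before, we get
\[
c_1n^{-1/d}\leq2C\varepsilon+L_\varepsilon n^{-1/2}
\]
for all $n$, with $c_1=c_1(d)>0$. Take
$n=\lfloor(c_1/(4C\varepsilon))^d\rfloor$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{nominal}]
Let $\mathcal Y$ be the set of paths $y:[0,T]\to\R^D$ which start in the given
ball and have Lipschitz constant at most $\sup|b|$. It contains every possible
path of means. For $y\in\mathcal Y$, define $X^{y,u}$ and $J^y(u)$ by
\eqref{state}--\eqref{perf}, with $w=0$ and with $y(t)$ in place of $\bar M(t)$.
Gronwall's inequality gives a constant $C_1$ such that
\[
|J(0,u)-J^y(u)|\leq C_1\int_0^T|\E X^{y,u}(t)-y(t)|\,dt .
\]
The right side vanishes when $y$ is the path of means produced by $u$. Hence
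\begin{equation}\label{relax}
U_0(m)=\sup_{y\in\mathcal Y}\ \sup_u\ \min_{\|\lambda\|_\infty\leq C_1}
\Big\{J^y(u)+\int_0^T\lambda(t)\cdot\big(\E X^{y,u}(t)-y(t)\big)dt\Big\}.
\end{equation}

For fixed $y$ the set of pairs $(J^y(u),\E X^{y,u}(\cdot))$ is convex, because
$\vartheta$ can be used to divide the agents between two controls. The
multipliers $\lambda$ form a convex weak-$*$ compact set. The expression in
braces is affine and continuous in the pair and in $\lambda$ separately. By
Sion's minimax theorem \cite{Si}, we may exchange $\sup_u$ and $\min_\lambda$.

Let $f_{y,\lambda}(x)$ be the supremum over $u$ of the expression in braces
when $\xi=x$. For general $m$ this supremum equals $\int f_{y,\lambda}\,dm$. One
inequality follows by conditioning on $\xi$. For the other, note that the
expression is Lipschitz in $x$, uniformly in $u$. We may thus divide the ball
into finitely many small cells and use one nearly optimal control on each. So
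\eqref{relax} becomes
\[
U_0(m)=\sup_y\min_\lambda\int f_{y,\lambda}\,dm .
\]
This proves the first assertion, with $\mathcal H=\{f_{y,\lambda}\}$.

The paths $\E X^{y,u}-y$ are uniformly bounded and uniformly Lipschitz.
Integration by parts and Gronwall's inequality therefore give
\[
\|f_{y,\lambda}-f_{y',\lambda'}\|_\infty\leq
C\|y-y'\|_\infty+C\sup_{t\leq T}\Big|\int_0^t(\lambda-\lambda')\,ds\Big| .
\]
Both $y$ and $\int_0^\cdot\lambda\,ds$ range over bounded sets of uniformly
Lipschitz paths. Such a set is covered by $e^{C/\varepsilon}$ uniform balls of
radius $\varepsilon$ \cite[Theorem 2.7.1]{VW}, and hence so is $\mathcal H$.
Symmetrisation and Dudley's entropy bound \cite[Sections 2.2 and 2.3]{VW} now
give
\[
\E\|m_n-m\|_{\mathcal H}\leq\frac C{\sqrt n}
\Big(1+\int_0^C\varepsilon^{-1/2}d\varepsilon\Big),
\]
which is the second assertion.
\end{proof}

\end{document}
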